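# A Pollaczek-Khinchine Estimate for the Backlog of Peer-to-Peer Networks at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Lee, Ye and Hu estimated the mean queue length of a peer-to-peer (P2P) network from the probability that it is overloaded at one instant. We ask how much of the whole backlog distribution is determined by overload probabilities. Let $W$ be the stationary backlog, and let $X_t$ be demand minus capacity in a window of length $t$. Jobs and peers arrive as Poisson processes, and each peer uploads at its own constant rate. Job sizes, lifetimes and rates are arbitrary, subject to first-moment conditions. For a convex cost $\varphi\ge0$ vanishing on $(-\infty,0]$, we prove that $E\varphi(W)$ is at least $0.72\int_0^\infty E\varphi(X_t)\,dt/t$. If $\sqrt\varphi$ is also convex, then $E\varphi(W)$ is at most $16/\varepsilon+20$ times the same integral with $X_t$ enlarged by the factor $1+\varepsilon$. This bounds the mean square excess over every level from both sides. It also gives the $p$th moment, $p\ge2$, within a factor of order $p$, and this order is optimal. For exponential jobs and lifetimes with a common upload rate, the estimate becomes a single integral of a Poisson distribution function.

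## I. Introduction

A P2P system draws its capacity from users who come and go, so a system that is stable on average is still overloaded from time to time. The large backlogs built up in these periods decide how much buffer is needed, and the mean queue length says little about them. For the M/G/1 queue, the Pollaczek-Khinchine (P-K) formula supplies the distribution as well as the mean. This paper looks for a P2P counterpart of that stronger statement.

Zhang, Lee, Ye and Hu [1] study jobs arriving at rate $\lambda_c$ and peers arriving at rate $\lambda_s$. Each peer serves at rate $\mu_c$ and leaves at rate $\mu_s$. Put $\rho_c=\lambda_c/\mu_c$, $\rho_s=\lambda_s/\mu_s$ and $r=\mu_c/\mu_s$. They place the mean queue length $L$ between
$$L_1=\frac{\rho_c}{\rho_s-\rho_c}\qquad\text{and}\qquad L_2=(1+r)L_1,$$
and propose the approximation
$$L\approx\Big(1+r\,\frac{\Pr\{n_s\le\rho_c\}}{\Pr\{n_s\le\rho_s\}}\Big)L_1, \tag{1}$$
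where $n_s$ is the number of peers. The numerator is the overload probability, which can be computed without solving the queue. We ask whether probabilities of this kind control the backlog at every level. They do, once overload is measured over windows of all lengths.

### A. Previous work

Li, Chen, Chiu and Chen [2] introduced P2P queueing models and studied their stability. Formula (1) is supported by simulation, and its approach is developed further in [3]. For finite-state modulation, Grosof, Hong and Harchol-Balter [4] give bounds on the mean that are tight in heavy traffic, and they survey earlier results of that kind.

The integral used here comes from the identity of Spitzer [5], in the continuous-time form of Baxter and Donsker [6]. That identity assumes independent increments, which fails when peers have positive lifetimes.

For dependent increments, window overload probabilities give logarithmic asymptotics of the backlog for large buffers [7] and for many sources [8]. Exact large-buffer asymptotics for heavy-tailed M/G/∞ input appear in [9]. For fractional Brownian input, Bisewski, Dębicki and Mandjes [10] bound the mean from both sides, with a ratio that grows as the Hurst index tends to one. We know of no earlier two-sided estimate for P2P queues that is uniform in both the level and the parameters.

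Several of our tools are known. They include interpolation between infinitely divisible laws [11], supermodular comparison of queues [12], convex comparison of M/G/∞ lifetimes [13], and Lorentz's rearrangement principle [14]. Our treatment of short-lived peers is a Poisson analogue of the Slepian comparison used in [10].

### B. Our approach and contribution

We rearrange the peers in ways that move the expected cost in a known direction, until a pathwise inequality or a martingale inequality applies. The results are as follows.

1. We bound $E\varphi(W)$ from below for every convex cost, and from above whenever $\varphi^{1/q}$ is convex for some $q>1$. The upper bound changes the level only by a factor $1+\varepsilon$. No constant depends on the system.

2. We deduce estimates of all moments of order $p\ge2$, with a loss linear in $p$, and show that this order cannot be improved. A separate argument covers the mean.

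3. For the model of [1], we evaluate the estimate explicitly. We also show that (1) can exceed $L$ by an arbitrarily large factor.

Section II describes the model. Section III proves the bounds. Section IV derives the explicit formula and examines its limits. Section V concludes.

## II. Net Input of P2P Networks

### A. System description

The system has three independent components.

- **Jobs** arrive as a Poisson process of rate $\lambda_c\ge0$. Their sizes are i.i.d. copies of $B\ge0$, with $EB<\infty$.
- **Peers** arrive as a Poisson process of rate $\lambda_s\ge0$ on the whole line. They carry i.i.d. marks $(R,T)$ with $T>0$, $ET<\infty$ and $E[|R|T]<\infty$. A peer arriving at $u$ serves at rate $R$ during $[u,u+T]$.
- **A fixed server** works at rate $c_0$, which may be zero.

The variables $R$ and $T$ may be dependent. Negative rates are allowed and represent steady demand, such as a streaming peer that consumes more than it uploads.

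Write $H_U(s)=|U\cap[0,s]|$, and let $A_t$ be the work arriving in $(0,t]$. The net input is
$$X_t=A_t-c_0t-\sum_i R_i\,H_{[u_i,u_i+T_i]}(t).$$
We assume $EX_1<0$. The model is invariant under time reversal, so the stationary backlog has the law of
$$W=\sup_{t\ge0}X_t .$$

### B. Overload probabilities

A *cost function* is a convex function $\varphi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. Every cost function is a positive mixture of the functions $(w-x)^+$ with $x\ge0$. Define
$$\Sigma(\varphi)=\int_0^\infty E\varphi(X_t)\,\frac{dt}{t},\qquad \Sigma_p=\int_0^\infty E(X_t^+)^p\,\frac{dt}{t}.$$
These quantities depend only on the window overload probabilities $\Pr\{X_t>x\}$. They may be infinite, and our bounds hold in $[0,\infty]$.

Without peers, $\Sigma_p$ is the $p$th cumulant of $W$ [5], [6]. Stationarity alone does not make $\Sigma_1$ comparable to $EW$. In a D/D/1 queue with unit jobs, $W\le1$, while $\Sigma_1\to\infty$ as the load tends to one.

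## III. Peer Rearrangement and Backlog Bounds

### A. Influence of peer rearrangement

Fix $x\ge0$ and a compact interval $I\subset[0,\infty)$, possibly a single point. For right-continuous paths $y,k$ with left limits, put
$$F(y)=\big(\sup_I y-x\big)^+,\qquad \Delta_y(k)=F(y+k)-F(y).$$
The first lemma reduces a comparison of two systems to a comparison of single arrivals.

**Lemma 1.** Let $\nu_0,\nu_1$ be finite measures on paths, with $\int\sup_I|k|\,d\nu_j<\infty$. Let $Z_j$ be the sum of the points of a Poisson process with intensity $\nu_j$. Let $Y$ be an independent path with $E\sup_I|Y|<\infty$. If
$$\int\Delta_y\,d\nu_0\le\int\Delta_y\,d\nu_1\quad\text{for every path }y,$$
then $EF(Y+Z_0)\le EF(Y+Z_1)$.

*Proof.* Let $Z_\theta$ correspond to $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. Then
$$EF(Y+Z_\theta)=e^{-|\nu_\theta|}\sum_{n\ge0}\frac1{n!}\int EF(Y+k_1+\dots+k_n)\,d\nu_\theta^{\otimes n}.$$
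Since $F$ is Lipschitz, we may differentiate term by term. The derivative in $\theta$ is $E\int\Delta_{Y+Z_\theta}\,d(\nu_1-\nu_0)\ge0$. ∎

For fixed $y$ and $R$, write $g(U)=\Delta_y(-RH_U)$ for the effect of a peer that is active on the set $U$.

**Lemma 2.**

(a) Suppose $k_1,k_2$ vanish at $0$ and are both nondecreasing or both nonincreasing. Then $\Delta_y(k_1)+\Delta_y(k_2)\le\Delta_y(k_1+k_2)$.

(b) Let $I=[0,2t]$. Among intervals $U\subset[0,t]$ and $V\subset[t,2t]$ of given lengths, the interaction
$$J(U,V)=g(U\cup V)-g(U)-g(V)$$
is largest when $U$ ends at $t$ and $V$ starts at $t$.

*Proof.* Adjoin to $I$ an initial time $0^-$, at which $y=x$ and all perturbations vanish. Then $F+x$ is a plain supremum.

(a) Given two times $s_1,s_2$, let $s$ be the one at which both perturbations are larger, and let $s'$ be the other. Then
$$(y+k_1)(s_1)+(y+k_2)(s_2)\le(y+k_1+k_2)(s)+y(s').$$
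Take suprema.

(b) Put $d=\sup_{s\ge t}y(s)-\sup_{s\le t}y(s)$ and
$$d_1=\sup_{s\le t}\big(y(s)+R|U\cap[s,t]|\big)-\sup_{s\le t}y(s),$$
$$d_2=\sup_{s\ge t}y(s)-\sup_{s\ge t}\big(y(s)-R|V\cap[t,s]|\big).$$
Splitting each supremum at $t$ gives
$$J(U,V)=(d-d_1-d_2)^+-(d-d_1)^+-(d-d_2)^++d^+ .$$
Both $d_1$ and $d_2$ have the sign of $R$ or vanish. By convexity, $J$ is therefore nondecreasing in $|d_1|$ and $|d_2|$. Moving $U$ and $V$ next to $t$ maximizes $|U\cap[s,t]|$ and $|V\cap[t,s]|$ for every $s$, and hence maximizes $|d_1|$ and $|d_2|$. ∎

### B. Backlog bounds

**Theorem 1.** In the system of Section II, let $\varphi$ be a cost function.

**Lower bound:**
$$E\varphi(W)\ge\frac{\Sigma(\varphi)}{\ln4}. \tag{2}$$

**Upper bound:** If $\varphi^{1/q}$ is convex for some $q>1$, then for every $\varepsilon>0$,
$$E\varphi(W)\le C_q\Big(\frac4\varepsilon+5\Big)\Sigma(\varphi_\varepsilon), \tag{3}$$
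where $C_q=(q/(q-1))^q$ and $\varphi_\varepsilon(w)=\varphi((1+\varepsilon)w)$.

*Proof.*

**1. Lower bound.** It suffices to treat $\varphi(w)=(w-x)^+$. Let $m(t)=E\varphi(\sup_{[0,t]}X)$, which is finite, and take $I=[0,2t]$. Let $X'$ be the path that runs through the increments of $X$ on $[t,2t]$ first and those on $[0,t]$ second. We claim that
$$EF(X')\le EF(X)=m(2t). \tag{4}$$

The exchange preserves the law of the job input. A peer active on $U$ in the first half and on $V$ in the second has effect $g(U)+g(V)+J(U,V)$. By stationarity, the integrals of the first two terms against the peer intensity are unchanged.

The third term vanishes unless the peer is present at time $t$. In that case let $i$ and $j$ be its age and residual lifetime, each capped at $t$. Its interaction before the exchange is $J([t-i,t],[t,t+j])$. By Lemma 2(b), its interaction afterwards satisfies
$$J([0,j],[2t-i,2t])\le J([t-j,t],[t,t+i]).$$
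Given $(R,T)$, the intensity of $(i,j)$ is symmetric. Lemma 1 now gives (4).

Let $D_1,D_2$ be the total increments of the two halves. Let $M_1,M_2$ be their suprema, each measured from its own starting point. The suprema of $X$ and $X'$ are
$$M=\max(M_1,D_1+M_2),\qquad M'=\max(M_2,D_2+M_1).$$
We have
$$\varphi(M)+\varphi(M')\ge\varphi(M_1)+\varphi(M_2)+\varphi(X_{2t}). \tag{5}$$
If one of the three terms on the right vanishes, this follows from $M\ge\max(M_1,X_{2t})$ and $M'\ge\max(M_2,X_{2t})$. Otherwise it follows from $M+M'\ge M_1+M_2+X_{2t}$ and $x\ge0$.

Together, (4) and (5) give $E\varphi(X_{2t})\le2\big(m(2t)-m(t)\big)$. Hence, for $0<\delta<\tau$,
$$\int_\delta^\tau E\varphi(X_{2t})\frac{dt}t\le2\int_\tau^{2\tau}m(t)\frac{dt}t\le\ln4\cdot E\varphi(W).$$
Letting $\delta\to0$ and $\tau\to\infty$ proves (2).

**2. Upper bound.** Put $h=\varepsilon/(1+\varepsilon)<1$, $b=2+h$ and $I=[2,b]$. The main task is to show that
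$$E\varphi\big(\sup_IX\big)\le C_q\Big[E\varphi(X_2)+E\varphi_\varepsilon\big(X_{(1-h)b}\big)\Big]. \tag{6}$$
Call a peer *short* if $T\le1$ and *long* otherwise. Each comparison below is made for the functions $(w-x)^+$ and extends to $\varphi$ by mixing.

*Step 1: Short peers become batches.* A short peer arriving at $u\in(0,b)$ contributes $-Rk_u$, where $k_u(s)=\min((s-u)^+,T)$. Replace $k_u$ by
$$\tilde k_u(s)=\min(u,T)\,\mathbf 1\{u\le s\}.$$
For each fixed $s$, the substitution $u\mapsto s-u$ shows that $k_u(s)$ and $\tilde k_u(s)$ have the same distribution under Lebesgue measure on $(0,b)$.

Fix a path $y$ and a level $w$. Since $k_u(s)$ is monotone in $u$, the sets
$$\{u:y(s)-Rk_u(s)>w\},\qquad s\in I,$$
are nested intervals. The measure of their union is thus the supremum of their measures. The corresponding sets for $\tilde k$ have the same measures, so their union is at least as large. Integrating over $w>x$ gives
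$$\int_0^b\Delta_y(-Rk_u)\,du\le\int_0^b\Delta_y(-R\tilde k_u)\,du .$$

*Step 2: Long peers are joined.* Fix a mark $(R,T)$ with $T>1$. Departures at time $2+v$ and arrivals at time $2+v$, for $0<v<h$, both have intensity $\lambda_s\,dv$. Since $T>h$, no peer belongs to both families. Replace the two families by one family of intensity $\lambda_s\,dv$, whose members have rate $R$ and are active on $[2+v-T,b]$. By Lemma 2(a), the integrated effect does not decrease.

Let $\tilde X$ be the net input after both steps. Lemma 1 gives $E\varphi(\sup_IX)\le E\varphi(\sup_I\tilde X)$. Neither step changes the law of the net input at time 2.

*Step 3: Two martingales.* For $s\in I$ we can write
$$\tilde X_s=Z+Y_{s-1}+\ell(s),$$
with three independent terms:

- $Z$ comes from the jobs and short peers arriving by time 1. It has the law of their contribution to $X_1$.
- $Y$ is a compound Poisson process with jumps $B$ and $-RT$, coming from later jobs and short peers.
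- $\ell$ comes from the long peers and the fixed server. It is affine on $I$, by Step 2.

Put $N_s=Y_{s-1}/(s-1)$ and
$$P_s=Z+\ell(2)+N_s,\qquad Q_s=Z+\ell(b)+(1+h)N_s .$$
With $\theta=(s-2)/h$ we have $\tilde X_s=(1-\theta)P_s+\theta Q_s\le\max(P_s,Q_s)$.

The running average of an integrable Lévy process is a reverse martingale. Hence $P$ and $Q$ are reverse martingales. Doob's $L^q$ inequality, applied to $\varphi^{1/q}(P_s)$ and $\varphi^{1/q}(Q_s)$, yields
$$E\varphi\big(\sup_I\tilde X\big)\le C_q\big[E\varphi(P_2)+E\varphi(Q_2)\big].$$
Here $P_2=\tilde X_2$ has the law of $X_2$.

*Step 4: Return to the original system.* Since $1+\varepsilon=1/(1-h)$, inequality (6) will follow from
$$E\varphi(Q_2)\le E\varphi\Big(\frac{X_{(1-h)b}}{1-h}\Big). \tag{7}$$
Each variable equals $-c_0b$ plus a Poisson sum. For a fixed mark $(R,T)$, write a peer's contribution as $-Ro$ with $o\ge0$. Let $K(w)$ and $K^*(w)$ be the integrals of $(o-w)^+$ against the intensity, per unit of $\lambda_s$, on the left and right of (7).

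A convex Lipschitz function on $[0,\infty)$ that vanishes at $0$ is a linear function plus a positive mixture of the functions $(o-w)^+$. By Lemma 1 for a single time point, it therefore suffices to show that $K\le K^*$ on $[0,\infty)$ with equality at $0$, and likewise for jobs.

As a function of $u$, the overlap $H_{[u,u+T]}(s)$ is a trapezoid. This gives
$$\int\big(H_{[u,u+T]}(s)-w\big)^+du=(T-w)^+(s-w)^+,$$
and consequently
$$K^*(w)=\big(T-(1-h)w\big)^+(b-w)^+ .$$

For a short peer,
$$K(w)=(T-w)^+(1-w)^++\big((1+h)T-w\big)^+ .$$
If $w\le1$, the two terms are at most $1-w$ and $1+h$ times $(T-(1-h)w)^+$, and these coefficients sum to $b-w$. If $w>1$, then $K(w)=0$ unless $w<(1+h)T$. In that case $b-w\ge1$ and $(1+h)T-w\le T-(1-h)w$. So $K\le K^*$.

For a long peer, Step 2 joins the overlaps $o_1=\min(T,2+v)$ and $o_2=h-v$. Thus
$$K(w)=(T-w)^+(b-w)^++\int_0^h\big[(o_1+o_2-w)^+-(o_1-w)^+-(o_2-w)^+\big]dv .$$
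Since $o_1+o_2\le b$, we have $K(w)=0$ for $w\ge b$. For $w<b$ the integrand is at most $\min(w,b-w)$, and there are two cases.

- If $w\le T$, the integral is at most $hw(b-w)$, because $\max(w,b-w)>1$. This gives $K(w)\le K^*(w)$.
- If $w>T$, the integrand vanishes unless $v<T+h-w$. Hence $K(w)\le(T+h-w)^+(b-w)\le K^*(w)$, because $w>1$.

For both kinds of peer, $K(0)=K^*(0)=bT$.

For a job of size $B$, the required inequality is
$$(B-w)^++\big((1+h)B-w\big)^+\le b\big(B-(1-h)w\big)^+ .$$
It holds term by term, since $b=1+(1+h)$, and it is an equality at $w=0$. This proves (7), and with it (6).

*Step 5: Summing over windows.* Our class of systems is closed under changes of the time unit. So (6) applies to every window $[t,\beta t]$, where $\beta=1+h/2$, with $X_t$ and $X_{(1-h)\beta t}$ on the right. For any $t_0>0$,
$$\varphi(W)\le\sum_{n\in\mathbb Z}\varphi\Big(\sup_{[t_0\beta^n,\,t_0\beta^{n+1}]}X\Big).$$
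Take expectations and average $\ln t_0$ over $[0,\ln\beta]$. This gives
$$E\varphi(W)\le\frac{C_q}{\ln\beta}\big[\Sigma(\varphi)+\Sigma(\varphi_\varepsilon)\big]\le\frac{2C_q}{\ln\beta}\Sigma(\varphi_\varepsilon).$$
Finally, $\ln\beta\ge2h/(4+h)$, so $2/\ln\beta\le4/\varepsilon+5$. ∎

**Corollary 1.** Let $S(x)=\int_0^\infty E[((X_t-x)^+)^2]\,dt/t$. For every $x\ge0$ and $0<\varepsilon\le1$,
$$0.72\,S(x)\le E\big[((W-x)^+)^2\big]\le\frac{144}{\varepsilon}\,S\Big(\frac{x}{1+\varepsilon}\Big). \tag{8}$$
For every $p\ge2$,
$$0.72\,\Sigma_p\le EW^p\le71\,p\,\Sigma_p . \tag{9}$$

*Proof.* Apply Theorem 1 with $q=2$. For (8), use $4(4/\varepsilon+5)(1+\varepsilon)^2\le144/\varepsilon$. For (9), take $\varepsilon=1/p$ and use $4e(4p+5)\le71p$. ∎

In particular, $(EW^p/\Sigma_p)^{1/p}\to1$ as $p\to\infty$, uniformly over all systems with $0<\Sigma_p<\infty$.

The orders in (9) cannot be improved. Consider the M/M/1 queue with unit mean job size and load $1-\theta$. For integer $p$, the $p$th moment of $W$ is $p!(1-\theta)\theta^{-p}$ and its $p$th cumulant is $(p-1)!(\theta^{-p}-1)$. Therefore
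$$\frac{EW^p}{\Sigma_p}=\frac{p(1-\theta)}{1-\theta^p},$$
which tends to $1$ in light traffic and to $p$ in heavy traffic. Taking $\varepsilon=1/p$ shows that the factor in (3) cannot be $o(1/\varepsilon)$.

### C. Mean backlog

The upper bound (3) excludes the linear cost. A periodic rearrangement covers this case.

**Theorem 2.** In the system of Section II,
$$\frac{\Sigma_1}{\ln4}\le EW\le\frac{3\,\Sigma_1}{\ln5-1}.$$

*Proof.* The lower bound is (2). For the upper bound, take $x=0$ and $m(s)=E\sup_{[0,s]}X$. Stationarity of the increments gives
$$m(s+\delta)-m(s)=E\big(\sup_{[0,\delta]}X-\sup_{[-s,0]}X\big)^+ .$$
This is nonincreasing in $s$, so $m$ is concave, as in [15]. Also $m(0+)=0$.

Fix $t$ and $I=[0,5t]$, and let $G(T)=\int g([u,u+T])\,du$. Apply Lemma 2(a) to the two end pieces of length $\delta$ of $[u,u+T+\delta]$, absorbing the middle piece into $y$. Integration over $u$ gives $G(T+\delta)+G(T-\delta)\ge2G(T)$. So the continuous function $G$ is convex. For $T\ge5t$ it is affine with slope $g(I)$. Hence
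$$G(T)\le G(t)+(T-t)g(I),\qquad T\ge t. \tag{10}$$

We now make two replacements.

- For each mark with $T>t$, shorten the lifetime to $t$, and add permanent peers of the same rate with intensity $\lambda_s(T-t)$.
- Among jobs and non-permanent peers, keep only those arriving in $(0,2t]$, and repeat each with period $2t$ in both directions of time.

Call the result $X^\circ$, and put $m^\circ(s)=E\sup_{[0,s]}X^\circ$. Lemma 1 gives $m(5t)\le m^\circ(5t)$, using (10) for the first replacement and Lemma 2(a) for the second.

The process $X^\circ$ has stationary increments, and on $[0,t]$ it has the law of $X$. Indeed, the first replacement preserves the intensity of the peers' intersections with $[0,t]$. The second preserves the law of the arrivals in $(-t,t)$. By concavity,
$$m^\circ(2t)\le m(t)+tm'(t),$$
where $m'$ is the left derivative. Periodicity gives
$$m^\circ(4t)-m^\circ(2t)=E(X^\circ_{2t})^+\le2EX_t^+ .$$
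Using concavity once more,
$$m(5t)\le m^\circ(2t)+3EX_t^+\le m(t)+tm'(t)+3EX_t^+ .$$
Integrate against $dt/t$ over $(\delta,\tau)$ and let $\delta\to0$. We obtain $m(\tau)\ln5\le m(\tau)+3\Sigma_1$. Since $m(\tau)$ is finite, we may rearrange and let $\tau\to\infty$. ∎

## IV. An Approximate P-K Formula for the Queue Length Moments

We now return to the model of [1]. Jobs are exponential with mean 1, $R=\mu_c$, lifetimes are exponential with rate $\mu_s$, $c_0=0$, and $0<\rho_c<\rho_s$. Given the number of jobs $n_c$, the backlog is a sum of $n_c$ independent unit exponentials. So for integers $p\ge1$,
$$EW^p=p!\,E\binom{n_c+p-1}{p}.$$

### A. Queue length formula

For $v>0$, put $\xi=r/(1+r+v)$ and define
$$a(v)=\Pr\Big\{\mathrm{Poisson}(\rho_s\xi^2)\le(1-\xi)\Big(\frac{r\rho_c}{v}-\rho_s\xi\Big)\Big\}.$$
The threshold is nonnegative exactly when $v\le L_2$.

**Theorem 3.** In this model, for every cost function $\varphi$,
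$$\Sigma(\varphi)=\int_0^{L_2}\frac{E\varphi\big((1+v)B\big)}{1+v}\,a(v)\,dv. \tag{11}$$

*Proof.* It suffices to take $\varphi(w)=(w-x)^+$. For $0<\operatorname{Re}z<1$, put $\gamma=\mu_s+\mu_cz$ and $\xi=\mu_cz/\gamma$. Then
$$1-Ee^{-z\mu_c\min(T,t)}=\xi(1-e^{-\gamma t}).$$
Adding the contributions of the jobs, the initial peers and the later peers gives
$$\ln Ee^{zX_t}=\frac{\lambda_ctz}{1-z}-\lambda_s\xi t-\rho_s\xi^2(1-e^{-\gamma t}). \tag{12}$$
Thus $Ee^{zX_t}=\sum_{k\ge0}\pi_k(z)e^{-t\omega_k(z)}$, where
$$\pi_k(z)=e^{-\rho_s\xi^2}\frac{(\rho_s\xi^2)^k}{k!},\qquad \omega_k(z)=\lambda_s\xi+k\gamma-\frac{\lambda_cz}{1-z}.$$

In the right half-plane $|\xi|\le1$, so $\sum_k|\pi_k|\le e^{2\rho_s}$. By stability we can choose $\theta\in(0,1)$ with $\omega_0(\theta)>0$. On the line $\operatorname{Re}z=\theta$ we have $\operatorname{Re}\omega_k\ge\omega_0(\theta)$. Laplace inversion and Fubini's theorem then give, for $\sigma>0$,
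$$\int_0^\infty e^{-\sigma t}E(X_t-x)^+dt=\sum_k\frac1{2\pi i}\int_{\operatorname{Re}z=\theta}\frac{\pi_k(z)e^{-zx}}{\sigma+\omega_k(z)}\,\frac{dz}{z^2}.$$

The rational function $\sigma+\omega_k$ changes sign on $(0,1)$ and on $(-1/r,0)$. For $k\ge1$ it also changes sign on $(-\infty,-1/r)$. Its numerator has degree two for $k=0$ and three otherwise. So its only zero in the right half-plane is a simple zero $z_k\in(0,1)$.

Closing the contour to the right, the $k$th term equals
$$\frac{\pi_k(z_k)e^{-z_kx}}{z_k^2\,|\omega_k'(z_k)|}.$$
Integrate over $\sigma>0$, substituting $\sigma=-\omega_k(z)$ in the $k$th term. The result is
$$\Sigma(\varphi)=\int_0^1e^{-zx}\sum_{k:\,\omega_k(z)\le0}\pi_k(z)\,\frac{dz}{z^2}.$$
With $z=1/(1+v)$, the sum is $a(v)$ and $e^{-zx}=E\varphi((1+v)B)/(1+v)$. This is (11). ∎

Combining (11) with Theorem 2 and Corollary 1 gives the following.

**Approximate P-K formula with error bounds.** Let
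$$\hat L_p=\int_0^{L_2}(1+v)^{p-1}a(v)\,dv .$$
For all stable parameter values and all integers $p\ge2$,
$$0.72\,\hat L_1\le L\le4.93\,\hat L_1,\qquad 0.72\,\hat L_p\le E\binom{n_c+p-1}{p}\le71\,p\,\hat L_p .$$

### B. Limiting cases

We first evaluate $\hat L_1$ in the four limits considered in [1], keeping $r$ and $\lambda_s$ fixed.

**1. $\mu_c\to0$.** Here $\rho_s\to\infty$ at fixed load. The threshold in $a(v)$ exceeds the Poisson mean exactly when $v<L_1$. By the law of large numbers, $\hat L_1\to L_1$.

**2. $\mu_c\to\infty$.** On $(0,L_2]$ we have $a(v)\ge e^{-\rho_s}\to1$. Hence $\hat L_1\to L_2$.

**3. $\lambda_c\to0$.** Put $\xi_1=r/(1+r)$, and let $N$ be Poisson with mean $\rho_s\xi_1^2$. The substitution $v=\lambda_cy$ gives
$$\frac{\hat L_1}{\lambda_c}\to E\,\frac1{\lambda_s\xi_1+N(\mu_s+\mu_c)} .$$
Apply (12) without jobs at $z=1$ and integrate over $t$. This shows that the limit is the mean time needed to serve a lone job.

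**4. $\rho_c\to\rho_s$.** Here $L_2\to\infty$. On $(0,L_2]$ we have $a(v)\ge e^{-\rho_s\xi^2}$, which tends to 1 as $v\to\infty$. Hence $\hat L_1/L_2\to1$.

Cases 1, 2 and 4 agree with (1). The next case separates the two formulas.

**5. Many peers, each serving many jobs.** Fix the load $\rho=\rho_c/\rho_s<1$, take $\rho_c$ to be an integer, and let $r\to\infty$ with $v=ry$. Then $\xi\to1/(1+y)$, and the threshold tends to $\rho_s\xi^2(1-w)$, where $w=(1-\rho)(1+y)$. The Chernoff exponent for $a(v)$ tends to
$$\rho_s\xi^2\sum_{k\ge2}\frac{w^k}{k(k-1)}\ge\rho_s\Big(\kappa+\frac{(1-\rho)^3y}{6}\Big),\qquad \kappa=1-\rho+\rho\ln\rho .$$
Together with Theorem 2, this gives
$$\limsup_{r\to\infty}\frac Lr\le\frac{30\,e^{-\kappa\rho_s}}{(1-\rho)^3\rho_s}.$$
By Stirling's bound, the right side of (1) is at least
$$rL_1\Pr\{n_s=\rho_c\}\ge\frac{rL_1e^{-\kappa\rho_s}}{e\sqrt{\rho_c}} .$$
So for sufficiently large $r$, formula (1) exceeds $L$ by a factor of at least $c\sqrt{\rho_s}$, where $c>0$ depends only on the load. This regime lies far outside the simulations of [1], which use $r=10$.

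## V. Conclusion

For Poisson jobs and Poisson peers with constant upload rates, window overload probabilities control the backlog at every level. They give its mean square excess up to a factor $1+\varepsilon$ in the level and a factor of order $1/\varepsilon$ in value. They give its $p$th moment, for $p=1$ and $p\ge2$, within a factor of order $p$. In the exponential model these estimates reduce to one integral of a Poisson distribution function.

The dependence on $\varepsilon$ and $p$ has the optimal order, but we do not claim that the numerical constants are sharp. We do not know whether $EW\le\Sigma_1$ always holds in this model. We also leave open whether (3) extends to every convex cost with an absolute constant in place of $C_q$.
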